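# THE MAXIMAL ASYMPTOTIC VARIANCE OF HUBER'S PROPOSAL 2 UNDER ASYMMETRIC CONTAMINATION OF A SYMMETRIC LOG-CONCAVE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins (2000) proved that, when scale is known, the asymptotic variance of a class of monotone M-estimators of location is maximized over an ε-contamination neighborhood by contamination at ∞. He left open whether this remains true when location and scale are estimated simultaneously by Huber's Proposal 2. We prove that it does, for every symmetric, strictly unimodal, log-concave central density, every tuning constant, and every ε below the breakdown point. An example shows that log-concavity, which is not needed when scale is known, cannot be omitted.

*Key words and phrases*: Robust estimation, Huber's Proposal 2, unknown scale, asymptotic variance, asymmetric contamination, log-concavity.

## 1. Introduction and summary

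This paper finds the largest asymptotic variance of the location estimator of Huber's (1964) Proposal 2 when a fixed proportion $\varepsilon$ of a symmetric log-concave error distribution $F_0$ is replaced by arbitrary contamination.

The closest earlier result is Theorem 1 of Collins (2000). It concerns known scale, a symmetric strictly unimodal $F_0$, and a class of bounded monotone scores that includes Huber's. It states that the variance is largest at $F_\infty=(1-\varepsilon)F_0+\varepsilon\delta_\infty$. Collins (1986) had proved the same for trimmed means. For scale-invariant M-estimators, Collins (2000) reported calculations in which $F_\infty$ is not least favorable when scale is estimated by the interquartile range or the median absolute deviation. He listed Proposal 2 as unresolved.

Other work on unknown scale treats different questions. The maximal bias of Proposal 2 is covered by Martin and Zamar (1993). Li and Zamar (1991) carried Huber's minimax variance theorem over to unknown scale, and Li and Zamar (1996) allowed asymmetric errors in the estimation of regression slopes. Fraiman *et al.* (2001) optimized criteria that combine bias and variance. We know of no earlier answer to Collins's question.

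The difficulty is that, under asymmetry, the error in the scale estimate contributes to the variance of the location estimate (see Carroll (1979)). The known-scale proof maximizes a numerator and minimizes a denominator separately. Here both depend on a coefficient that is itself determined by the contamination.

Section 2 defines the estimator. In Section 3, Theorem 1 shows that $F_\infty$ is least favorable for log-concave models at all contamination levels below breakdown, and Theorem 2 shows that unimodality alone is insufficient. Section 4 draws conclusions. The proof of Theorem 1 is in the Appendix.

*Remark 1.* Our results concern Huber's score and simultaneous estimation. They do not determine the maximal variances of R-estimators or of M-estimators with a preliminary scale estimate.

## 2. The estimator and its asymptotic variance

Let $\mathcal P_{F_0,\varepsilon}$ be the set of distributions $F=(1-\varepsilon)F_0+\varepsilon G$, where $G$ is arbitrary and may put mass at $\pm\infty$. We use the two assumptions of Collins (2000).

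ASSUMPTION 1. $F_0$ has an even density $f_0$ that is strictly decreasing on $(0,\infty)$.

ASSUMPTION 2. $f_0$ is absolutely continuous and $-f_0'/f_0$ is nondecreasing.

Let $\psi_c(x)=\max[-c,\min(c,x)]$, and put
$$\kappa=c^{-2}\int\psi_c^2\,dF_0\in(0,1),\qquad \bar\kappa=1-\kappa,\qquad W=\psi_1\Big(\frac{X-t}{h}\Big).$$
Proposal 2 defines the location $T(F)=t$ and the scale $S(F)=h/c$ by
$$E_FW=0,\qquad E_FW^2=\kappa. \tag{2.1}$$
These are the stationarity equations of a convex function of $(t,h)$ (Huber (1981), Chapter 7). The function is strictly convex because $f_0>0$, so there is at most one solution with $h>0$. The breakdown point of $T$ is $\kappa/(1+\kappa)$ (Huber (1981), p. 143).

Let $\mathcal P'_{F_0,\varepsilon}$ consist of those $F\in\mathcal P_{F_0,\varepsilon}$ for which (2.1) has a solution with $h>0$ and $F$ has no atom at $t\pm h$. These conditions ensure that the variance functional is defined. For such $F$, write
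$$p_F=P_F(|W|<1),\qquad d_F=-E_F[W;|W|<1],\qquad m_F=E_F[W^2;|W|<1],$$
$$\Lambda=d_F/m_F,\qquad D_F=p_F-d_F^2/m_F=E_F[(1+\Lambda W)^2;|W|<1].$$
The influence function of $T$ (Collins (2000), formula (4.11)) reduces to $h\{W+\Lambda(W^2-\kappa)/2\}/D_F$. Hence
$$V(T,F)=\frac{h^2N_F}{D_F^2},\qquad N_F=\kappa+\Lambda E_FW^3+\frac{\Lambda^2}{4}\operatorname{Var}_F(W^2). \tag{2.2}$$

## 3. Maximal asymptotic variance when scale is unknown

THEOREM 1. *Let $F_0$ satisfy Assumptions 1 and 2, let $c>0$, and let $0<\varepsilon<\kappa/(1+\kappa)$. Then $F_\infty\in\mathcal P'_{F_0,\varepsilon}$, and*
$$\sup\{V(T,F):F\in\mathcal P'_{F_0,\varepsilon}\}=V(T,F_\infty).$$

The proof is given in the Appendix. The supremum is also attained by proper distributions, since any $G$ carried by $(T(F_\infty)+cS(F_\infty),\infty)$ gives the same value.

The proof also recovers the known bound $|T(F)|\le T(F_\infty)$. Thus, under the same hypotheses, every risk that is nondecreasing in both $|T|$ and $V$ is largest at $F_\infty$. One example is the approximate mean squared error $T^2+V/n$.

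For known scale, Assumption 1 is enough. This is no longer so when scale is estimated.

THEOREM 2. *There exist $F_0$ satisfying Assumption 1, $c>0$, $\varepsilon<\kappa/(1+\kappa)$ and $F\in\mathcal P'_{F_0,\varepsilon}$ such that $V(T,F)>V(T,F_\infty)$.*

PROOF. We begin with a limiting model. Fix $\kappa=17/20$. For $\tau<1$ near 1, put $\varepsilon=3\tau/20+9\tau^3/40$, so that $\varepsilon<3/8<\kappa/(1+\kappa)$. Let $(1-\varepsilon)F_0$ consist of mass $3/20$ at 0 together with Lebesgue measure on $[-l,l]$, where $l=(17/20-\varepsilon)/2>0.2375$.

At $F_\infty$, the solution of (2.1) is $h=9\tau^2/80$, $t=\tau h$. The atom at 0 lies just inside $(t-h,t+h)$. As $\tau\uparrow1$,
$$\Lambda\to\tfrac23,\qquad D_F\to\tfrac{11}{40},\qquad EW^3\to0,\qquad \operatorname{Var}(W^2)\to\tfrac{39}{400}.$$
Therefore $V(T,F_\infty)\to(9/22)^2(17/20+13/1200)<0.145$.

Now let $\varepsilon G$ put mass $0.03$ at $t=(\varepsilon-0.18)/2$ and the rest at $\infty$. For $\tau$ near 1, this $t$ and $h=0.09$ solve (2.1), and the atom at 0 lies outside $[t-h,t+h]$. Here $\Lambda=0$ and $D_F=0.21$, so $V(T,F)=(3/7)^2(17/20)>0.156$.

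Fix $\tau$ so that $V(T,F)>V(T,F_\infty)$. Convolve $F_0$ with a centered normal law of small variance, and choose $c$ to give $\kappa=17/20$. Assumption 1 now holds. The two solutions above are nondegenerate minima of convex functions, so the perturbed solutions converge to them as the variance tends to zero. Neither limiting distribution has an atom at $t\pm h$. Hence the values of (2.2) converge too, and the strict inequality persists. □

## 4. Conclusions

1. For the contaminated normal model, the Proposal 2 variances at $F_\infty$ considered by Collins (2000, Table 2, Column (8)) are maximal variances. The same is true for every other tuning constant, up to breakdown, and for models such as the logistic and the double exponential.

2. His comparison with the trimmed mean can now be completed for small $\varepsilon$. We quote his numerical values without recomputing them. Proposal 2 has the smaller maximal variance at $\varepsilon=0.01$ (1.067 against 1.069) and at $\varepsilon=0.02$ (1.123 against 1.125). At $\varepsilon=0.05$ both values are 1.289.

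3. For general symmetric unimodal models, the variance of Proposal 2 at $F_\infty$ can be strictly below the supremum.

## Appendix

As in Collins (1986), we first hold the two corner points $t\pm h$ fixed and separate the contributions of $F_0$ and $G$. We then move $(t,h)$ to its value at $F_\infty$ along a path on which the contribution of $F_0$ increases at an explicit rate (Lemmas 1–3). Finally we show that this increase outweighs the effect of the contamination between the corners. The sign-change arguments used below are of a classical type; see Karlin and Novikoff (1963).

The hypotheses of Theorem 1 are in force throughout.

**Notation.** For $t\ge0$ and $h>0$, put
$$\tau=t/h,\qquad \rho(w)=(1-\varepsilon)hf_0(t+hw),\qquad \xi=-\rho'/\rho,\qquad Q(w)=1-w^2.$$
The function $\xi$ is nondecreasing and odd about $-\tau$. Integrals against $\rho$ are over $[-1,1]$ unless limits are shown. Define
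$$p=\int\rho,\quad d=-\int w\rho,\quad m=\int w^2\rho,\quad k=p-m,\quad r=m/p,$$
$$\lambda=d/m,\quad \hat\lambda=\min(\lambda,1),\quad b=d/p,\quad D=p-d^2/m,\quad \gamma=D/p,$$
$$u=1+\lambda w,\quad y=w+b,\quad s^2=\int y^2\rho,\quad \chi=\frac{s^2}{p(1-b^2)},$$
$$\mu=-\int wQ\rho,\qquad \omega=\kappa\bar\kappa-\int w^2Q\rho .$$
Symmetry and unimodality give $0\le\mu\le d$ and $0\le b\le\tau$. In particular $\xi(-b)\ge0$. Direct calculation gives
$$\int u\rho=\int u^2\rho=D,\qquad \int wu\rho=\int y\rho=0,\qquad u=\gamma+\lambda y,$$
$$\gamma=1-\lambda b\le1-b^2,\qquad s^2=m\gamma,\qquad \frac{b\gamma}{1-b^2}=\lambda\chi,\qquad k=p(1-b^2)(1-\chi).$$
For a polynomial $\varphi$, write
$$\langle \varphi\rangle=\int \varphi\xi\rho=\int \varphi'\rho-[\varphi\rho]_{-1}^1.$$

LEMMA 1.

(a) $\langle y^j\rangle\ge0$ *for* $j=0,1,2,3$.

(b) $q:=\int yQ\rho\ge0$, *and* $\chi\le1/3$.

(c) $\langle u^2y\rangle\ge\gamma^2(p-3m)$.

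(d) *The quantity $g:=\langle u^3\rangle/D^2$ satisfies*
$$g\ge\frac{4\lambda}{9k}\Big(1+\frac{\hat\lambda}2\Big)\qquad\text{and}\qquad g\ge\frac{\lambda\hat\lambda}{p}.$$

PROOF. (a) First, $\langle1\rangle=\rho(-1)-\rho(1)\ge0$. For odd $j$, monotonicity of $\xi$ gives $\langle y^j\rangle\ge\xi(-b)\int y^j\rho$. This settles $j=1$.

For $j=3$, set $\rho$ equal to zero outside $[-1,1]$. Then $\rho(-b+v)-\rho(-b-v)$ is nonpositive for $0<v<1-b$ and nonnegative for $v>1-b$. Its integral against $v$ vanishes, so its integral against $v^3$ is nonnegative.

For $j=2$, we have $\langle y^2\rangle=(1-b)^2\rho(-1)-(1+b)^2\rho(1)$. For $0\le v\le1$, let $w_-=-b-v(1-b)$ and $w_+=-b+v(1+b)$. Their midpoint is at least $-\tau$, so $\xi(w_+)\ge|\xi(w_-)|$. Hence $\rho(w_-)/\rho(w_+)$ is nondecreasing in $v$. If $\langle y^2\rangle<0$, the integrand in
$$0=\int y\rho=\int_0^1v\{(1+b)^2\rho(w_+)-(1-b)^2\rho(w_-)\}\,dv$$
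would be positive, which is impossible.

(b) Under the density $\rho/p$, the conditional mean of $w$ given $|w|=v$ is $-v\tanh(\frac12\int_{-v}^v\xi)$. This is nonincreasing in $v$, because $\xi(v)+\xi(-v)\ge0$. Thus $q=-p\operatorname{Cov}(w,w^2)\ge0$. Consequently
$$p(1-b^2)(1-3\chi)=\langle yQ\rangle\ge\xi(-b)q\ge0.$$

(c) Since $Q=1-b^2+2by-y^2$, both
$$u^2-\frac{\gamma^2Q}{1-b^2}\qquad\text{and}\qquad u^2-\frac{\{\gamma^2+2\gamma\lambda(1-\chi)y\}Q}{1-b^2} \tag{A.1}$$
have nonnegative coefficients as polynomials in $y$. In the second, the constant and linear coefficients vanish, and that of $y^2$ is at least $\lambda^2\{1-4\chi(1-\chi)\}$. Multiplying the first by $y$ and applying (a) gives $\langle u^2y\rangle\ge\gamma^2p(1-3\chi)$. Finally, $\chi\le r$.

(d) The second polynomial in (A.1), together with $\langle Q\rangle=2d$ and (b), gives
$$\langle u^2\rangle\ge2\lambda D(1-3\chi+3\chi^2)\ge\tfrac23\lambda D. \tag{A.2}$$

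Next, $(1+\lambda)\rho(1)\le D/2$. Indeed, $u\rho$ is log-concave where it is positive, so $\{u\rho>D/2\}$ is an interval. If this interval contained 1 and had left endpoint $w_1$, then $\int_{-1}^1(w-w_1)(u\rho-D/2)\,dw$ would be positive. But that integral is zero. It follows that
$$\langle u^2(1+w)\rangle=(2\lambda+1)D-2(1+\lambda)^2\rho(1)\ge\lambda D. \tag{A.3}$$

If $\lambda\le1$, write $u=\lambda(1+w)+(1-\lambda)$. Then (A.2) and (A.3) give $g\ge\lambda(2+\lambda)/(3D)$. Both assertions follow, since $D\le p$ and $D\le p(1-b^2)\le3k/2$.

If $\lambda\ge1$, write $(1-b)u=\gamma(1+w)+(\lambda-1)y$. Then (a) and (A.3) give $g\ge\lambda/(p-d)\ge\lambda/k$, which again suffices. □

Now introduce the coordinates
$$e_1=\varepsilon+(1-\varepsilon)E_{F_0}W,\qquad 2e_2=\varepsilon-\kappa+(1-\varepsilon)E_{F_0}W^2=\bar\kappa-k.$$
The map $(t,h)\mapsto(e_1,e_2)$ is continuously differentiable with Jacobian $-M/h$, where
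$$M=\begin{pmatrix}p&-d\\-d&m\end{pmatrix},\qquad hM^{-1}=\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix},\qquad a_1=\frac hD,\quad a_2=\lambda a_1,\quad a_3=\frac{a_1}r.$$
Write $\partial_i=-\partial/\partial e_i$. Both $t$ and $h$ are nondecreasing in the directions $\partial_1$ and $\partial_2$.

LEMMA 2.

(a) *All $\partial_ia_j$ are nonnegative. Moreover,*
$$\partial_1a_1=ga_1,\qquad \partial_1a_2=\partial_2a_1\ge(a_3-3a_1)_+/p.$$

(b) *If $\lambda\le1$, then $\partial_1\lambda\ge0$, and $\partial_1\mu+\frac12\lambda'\partial_1\omega\ge0$ for every $\lambda'\in[0,1]$.*

(c) $\partial_1\mu+\frac14\lambda\,\partial_1\omega\ge0$ *and* $\partial_2\mu+\frac14\lambda\,\partial_2\omega\ge-\lambda/2$.

(d) *If $\lambda\ge1$, then $\lambda\mu\ge(\lambda^2-1)m/2$ and $\mu+\lambda\omega/2\ge\lambda\kappa\bar\kappa/2$.*

PROOF. Put $v_i=(\partial_it+w\,\partial_ih)/h$, so that $v_1=u/D$ and $v_2=y/s^2$. Then
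$$\partial_i(\rho/h)=-v_i\xi\rho/h,\qquad \partial_i\mu=\int(1-3w^2)v_i\rho,\qquad \partial_i\omega=\int(2w-4w^3)v_i\rho.$$

(a) Differentiating the inverse of $M/h$ gives $\partial_l(hM^{-1})_{ij}=h\langle v_iv_jv_l\rangle$. Now apply Lemma 1(a) and (c).

(b) Here $u\ge0$ and $\partial_1\rho=(\lambda-u\xi)\rho/D$. The function $u\xi$ is nonpositive to the left of $-\tau$, and is nonnegative and nondecreasing to the right. Differentiating $\int wu\rho=0$ therefore gives
$$mD\,\partial_1\lambda=\int wu\{u\xi-\xi(0)\}\rho\ge0.$$
Also, $Q\,\partial_1\rho$ has integral $\partial_1k=0$ and changes sign once, from positive to negative. Its integral against the decreasing function $-w-\lambda'w^2/2$ is therefore nonnegative. This is the second assertion.

(c) For $\lambda\le1$, the first inequality follows from (b). For $\lambda>1$, its left side equals
$$1-\frac1D\int(3w^2+\lambda w^3)u\rho=\frac1{\lambda^2D}\int u^2(1+\lambda^2-u^2)\rho.$$
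The last integrand is nonnegative where $u\le0$, since there $|u|\le\lambda-1$.

On the remaining range, regard $f=u\rho$ as a log-concave function of $u\in[0,1+\lambda]$. Since $\int u(u-1)\rho=0$, the normalized $f$ has mean at most $1\le(1+\lambda)/2$. Choose the constant $C$ so that $\int u(f-C)\,du=0$. The bound on the mean gives $\int(f-C)\,du\ge0$. If $\{f\ge C\}=[u_1,u_2]$, then
$$(u-u_1)(u-u_2)(u+u_1+u_2)(f-C)\le0.$$
The cubic factor has no quadratic term and a nonnegative constant term. Integration thus gives $\int u^3(f-C)\,du\le0$. Hence
$$\int u^3f\,du\le\tfrac12(1+\lambda)^2\int uf\,du\le(1+\lambda^2)\int uf\,du,$$
which proves the first inequality.

For the second, note that $\int w^3y\rho=s^2-\int y^2Q\rho+bq\le s^2+bq$. Its left side is therefore at least $(3-\lambda b)q/s^2-\lambda/2\ge-\lambda/2$.

(d) Both statements follow from
$$2\lambda\mu-\lambda^2\int w^2Q\rho=\int(1-u^2)Q\rho=(\lambda^2-1)m+\int w^2u^2\rho.\qquad\square$$

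**The path.** Fix $F\in\mathcal P'_{F_0,\varepsilon}$. By reflection we may assume $t=T(F)\ge0$. Let $\nu$ be the part of $\varepsilon G$ in $(t-h,t+h)$, expressed in the coordinate $w$. By (2.1),
$$2e_2=\int Q\,d\nu\le\varepsilon,\qquad L:=e_1-e_2=\frac\varepsilon2E_G(1-W)^2. \tag{A.4}$$
On the *first leg*, move in the direction $\partial_1$ for time $L$. On the *second leg*, move in the direction $\partial_1+\partial_2$ for time $\frac12\int Q\,d\nu$.

The path exists locally by the inverse function theorem. Along it, $t$ and $h$ are nondecreasing, $0\le e_1\le\varepsilon$, and $0\le2e_2\le\varepsilon$. Hence
$$\operatorname{Var}_{F_0}W\ge\frac{\kappa-\varepsilon}{1-\varepsilon}-\frac{\varepsilon^2}{(1-\varepsilon)^2}>0,$$
where the last inequality is equivalent to $\varepsilon<\kappa/(1+\kappa)$. This variance would tend to zero if $t$ or $h$ tended to infinity. So the path continues to $e_1=e_2=0$, which is (2.1) for $F_\infty$. Taking $F=F_0$ shows that $F_\infty\in\mathcal P'_{F_0,\varepsilon}$.

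Along the path,
$$m\le\kappa-\varepsilon+2e_2\le\kappa,\qquad d\le\varepsilon-e_1\le\kappa,\qquad 0\le\omega\le\kappa\bar\kappa.$$
To see that $\omega\ge0$, complete $\rho$ to a probability law by putting mass $2e_2$ at 0 and the remainder at 1. Then $\omega$ is the variance of $w^2$ under this law.

From now on, divide all the $a_i$ by the initial value of $a_1$. Lemma 2 is unaffected. Mark initial values by the subscript 0, so that $(a_1,a_2,a_3)$ starts at $(1,\lambda_0,1/r_0)$. Define
$$U=\kappa a_1^2+\mu a_1a_2+\omega a_2^2/4.$$
By (2.2), its final value is $U_\infty=(D_0/h_0)^2V(T,F_\infty)$.

Let $A$ be the final value of $a_1$. Let $\bar A\in[1,A]$ be its average over the first leg, with $\bar A=1$ if $L=0$. Let $\Delta$ be the increase of $a_2$ over the first leg. Put
$$\theta=\min(1,3r_0A),\qquad \bar\theta=\min(1,3r_0\bar A),\qquad R_0=\mu_0+\lambda_0\omega_0/2,$$
$$\Gamma=\frac{8\kappa\lambda_0L}{9k_0}\Big(\bar A+\frac{\hat\lambda_0}2\Big),\qquad J=\frac{3\kappa(1-\theta)}{4(1-\varepsilon)r_0}.$$

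LEMMA 3. *We have*
$$U_\infty\ge U_0+\Gamma+\tfrac23R_0\Delta+\tfrac1{12}\omega_0\Delta^2+J\int Q\,d\nu, \tag{A.5}$$
$$\Delta\ge\frac L{m_0}\max\Big\{\frac{1-\bar\theta}A,\ (1-\theta)\Big(1-\frac\theta3\Big)\Big\}. \tag{A.6}$$

PROOF. On the first leg, $k=k_0$, and Lemma 2 gives
$$\partial_1U\ge2\kappa ga_1^2+R\,\partial_1a_2,\qquad R:=\mu a_1+\omega a_2/2.$$
By Lemma 1(d), the first term is at least $8\kappa a_2\{a_1+\frac12\min(a_1,a_2)\}/(9k_0)$. Its integral is at least $\Gamma$.

The quantity $Z=\mu a_1+\omega a_2/4$ is nondecreasing on this leg, by Lemma 2(a) and (c). We claim that
$$R\ge\tfrac23(Z_0+\omega_0a_2/4). \tag{A.7}$$
At a point where $\lambda\ge1$, we have $R\ge Z\ge Z_0$, and also $R\ge\omega_0a_2/2$ by Lemma 2(d). A weighted average gives (A.7). At a point where $\lambda=\lambda'<1$, Lemma 2(b) shows that $\lambda<1$ at all earlier points. It then gives $R\ge a_1(\mu_0+\lambda'\omega_0/2)\ge Z_0+\omega_0a_2/4$. This proves the claim. Integrating (A.7) with respect to $a_2$ produces the two terms in $\Delta$ in (A.5).

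On the second leg, put $\pi=(1-3r)_+/m$. Lemma 2 gives
$$(\partial_1+\partial_2)U\ge a_1^2\{(2\kappa+\lambda\mu)(g+\pi)-\lambda^2/2\}.$$
Since $\kappa\ge\max(m,d)$, Lemma 1(d) gives $\kappa g\ge\lambda^2r$. Also $\kappa/2+\lambda\mu\ge\lambda^2m/2$, by Lemma 2(d) when $\lambda\ge1$ and trivially otherwise. As $4r+(1-3r)_+\ge1$, we obtain
$$(\partial_1+\partial_2)U\ge\tfrac32\kappa a_1^2\pi=\frac{3\kappa a_1(a_3-3a_1)_+}{2p}\ge2J.$$
This proves (A.5).

Finally, $r=a_1/a_3\le r_0a_1$ and $p=k_0/(1-r)$ on the first leg. Wherever $3r_0a_1<1$, Lemma 2(a) therefore gives
$$\partial_1a_2\ge\frac{1-3r_0a_1}{m_0}\cdot\frac{1-r_0a_1}{1-r_0}.$$
The last factor is at least $1-\theta/3$. It is also at least $1/a_1\ge1/A$, because $(a_1-1)\{1-r_0(a_1+1)\}\ge0$. Integration, with Jensen's inequality for the positive part, gives (A.6). □

PROOF OF THEOREM 1. All quantities defined from $\rho$ now take their initial values, and we drop their subscript 0. Suppose that $V(T,F)>V(T,F_\infty)$.

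*Step 1: the inequality to be contradicted.* Put
$$\delta=\Lambda-\lambda,\qquad x=-w,\qquad z=\Lambda x,\qquad z_0=\lambda x,\qquad H=z-z^2/4.$$
Separating $\rho$ and $\nu$ in the definitions of Section 2 gives
$$m\delta=\int x(1-z)\,d\nu,\qquad Y:=D_F-D=m\delta^2+\int(1-z)^2d\nu, \tag{A.8}$$
$$N_F=U_0+R_0\delta+\omega\delta^2/4+\int HQ\,d\nu .$$
Our supposition reads $N_F>U_\infty(1+Y/D)^2$. We have $U_\infty\ge\kappa A^2$, while the triangle inequality in $L^2(F)$ gives $N_F\le\kappa(1+|\Lambda|/2)^2$. Hence
$$A\le1+|\Lambda|/2. \tag{A.9}$$
Using (A.5) and $D\le p$, we also get
$$I_1+I_2>\Gamma+2\kappa A^2Y/p, \tag{A.10}$$
where
$$I_1=R_0\big(\delta-\tfrac23\Delta\big)+\frac\omega4\big(\delta^2-\tfrac13\Delta^2\big),\qquad I_2=\int(H-J)Q\,d\nu.$$

Let $P_+$ and $P_-$ be the masses of $(1-\varepsilon)F_0$ to the right and to the left of $(t-h,t+h)$, and let $P=P_++P_-$. Let $o_+$ and $o_-$ be the corresponding masses of $\varepsilon G$. Then $P_-\ge P_+$ and $p+P=1-\varepsilon$. By (2.1),
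$$d_F=P_+-P_-+o_+-o_-,\qquad \kappa=m_F+P+o_++o_-\ge(1+|\Lambda|)m_F. \tag{A.11}$$
Since $H_+\le\min(|z|,1)$, we have $H_+Q/(1+|\Lambda|)\le|x|(1-|x|)\le1/4$. So
$$\theta H_+Q\le\frac{3\kappa A}{4p}\cdot\frac m{m_F}.$$
Now $1-z_0=(1-z)+\delta x$ and $\int x^2d\nu=m_F-m$. The Minkowski and Cauchy–Schwarz inequalities give $\int(1-z_0)^2d\nu\le Ym_F/m$. Therefore
$$\int\theta H_+Q(1-z_0)^2d\nu\le\frac{3\kappa AY}{4p}. \tag{A.12}$$

*Step 2: a bound on $I_2$ when $\Lambda\ge0$.* We first show that
$$H-J\le\min\{\theta,\ (3A-1)m/k\}\,H_+. \tag{A.13}$$
If $\theta=1$, the minimum is 1 and there is nothing to prove. Otherwise $r<1/3$. By (A.11), $o_+\ge\Lambda m$. Since $2H\le\min(2,1+z)$, it follows that
$$\frac\kappa{1-\varepsilon}\ge\frac{(1+\Lambda)m+P}{p+P}\ge r\min(3,1+\Lambda)\ge2rH_+.$$
Thus $J\ge\frac32(1-\theta)H_+$. This gives (A.13), because
$$\tfrac32(1-\theta)\ge\frac{1-\theta}{1-r}=1-\frac{(3A-1)m}k.$$

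Multiply (A.13) by $Q$ and use $1\le\frac43\{(1-z_0)^2+z_0\}$. Then (A.9), (A.11) and (A.12) yield
$$I_2\le\frac{\kappa AY}p+\frac\kappa k\int_{x>0}CH_+Qz_0\,d\nu,\qquad C=\frac{8+6\Lambda}{3(1+\Lambda)}. \tag{A.14}$$
Here $C\le8/3$, and $C\le7/3$ if $\Lambda\ge1$. Considering $z\le1$ and $z\ge1$ separately shows that $CH_+\le7/3$.

For $0<x\le1$, let $B=4(1+x)^2/(9x)$. By (A.4),
$$\Gamma\ge\frac\kappa k\int_{x>0}z_0B\,(\bar A+\hat\lambda/2)\,d\nu. \tag{A.15}$$
We will use the three bounds
$$B\ge\tfrac{16}9,\qquad B\ge1+\tfrac43Q,\qquad B\ge\tfrac52Q. \tag{A.16}$$
They reduce respectively to $(1-x)^2\ge0$, $(x-\frac12)^2(3x+4)\ge0$ and $45x^2-37x+8\ge0$.

*Step 3: the case $0\le\Lambda\le\lambda$.* Here $I_1\le\delta\{\mu+(\Lambda+\lambda)\omega/4\}\le0$. Since $CH_+Q\le B$, (A.14) and (A.15) contradict (A.10).

*Step 4: the case $\Lambda>\lambda$.* We have $4(1+\Lambda)x(1-\Lambda x)\le(1+x)^2$, so (A.4) and (A.8) give $L\ge2(1+\Lambda)m\delta$. By (A.6) and (A.9), $\Delta\ge2(1-\bar\theta)\delta$. Since $1-\frac43(1-\bar\theta)^2\le\frac43\bar\theta$, we obtain
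$$I_1\le\bar\theta R_0\delta+\bar\theta\omega\delta^2/3.$$
Now use $\bar\theta\le3\bar Am/p$, $R_0\le\lambda(m+\kappa/2)$, (A.8) and (A.11). These give
$$I_1\le\frac\kappa p\Big\{\bar A\alpha\int z_0(1-z)\,d\nu+Am\delta^2\Big\},\qquad \alpha=\frac3{1+\Lambda}+\frac32.$$
Moreover, $2A^2Y-AY-Am\delta^2\ge\bar A^2\int(1-z)^2d\nu$, and $k\le p$. In view of (A.14) and (A.15), we contradict (A.10) once we show, for $0<x\le1$, that
$$\{\bar A\alpha z_0(1-z)-\bar A^2(1-z)^2\}_++CH_+Qz_0\le z_0B(\bar A+\hat\lambda/2). \tag{A.17}$$
Points with $x\le0$ need no attention, since the expression in braces is negative there.

If $z\ge1$, the first term of (A.17) vanishes, and $CH_+Q\le B$ suffices. If $z<1$, then $z_0\le\hat\lambda$, so $z_0B\hat\lambda/2\ge\frac89z_0^2$. It is then enough to find $\beta\ge0$ such that
$$\bar A\alpha z_0(1-z)-\bar A^2(1-z)^2-\tfrac89z_0^2\le\bar Az_0\beta,\qquad \beta+\tfrac83HQ\le B. \tag{A.18}$$
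Note that $\alpha\le3/(1+z)+3/2$.

Suppose $\frac12\le z<1$, and take $\beta=2(1-z)\le1$. The first inequality in (A.18) follows from $\alpha\le\frac72$ and
$$\bar A^2(1-z)^2+\tfrac89z_0^2\ge\tfrac32\bar Az_0(1-z).$$
For the second, combine the last two bounds in (A.16) with weights $\beta$ and $1-\beta$. This gives $B\ge\beta+\{\frac52-\frac73(1-z)\}Q$, which suffices because
$$\tfrac83H+\tfrac73(1-z)=\tfrac73+\tfrac13z(1-2z)\le\tfrac73.$$

Suppose $0<z<\frac12$, and take $\beta=79/72$. Since $z_0\le z\le1-z$ and $\bar A\ge1$,
$$\bar A^2(1-z)^2+\tfrac89z_0^2\ge\bar A\big\{(1-z)^2+\tfrac89z_0^2\big\}\ge\bar Az_0\Big\{\frac{(1-z)^2}z+\frac89z\Big\}.$$
Also $(1-z)/(1+z)\le1-4z/3$ on this range. The first inequality in (A.18) thus follows from
$$\frac{13}2-\frac{133}{18}z-\frac1z\le\frac{13}2-2\sqrt{\frac{133}{18}}<1.07<\frac{79}{72}.$$
For the second, combine the first two bounds in (A.16) with weights $\frac18$ and $\frac78$. This gives $B\ge\frac{79}{72}+\frac76Q$, and here $\frac83H\le\frac76$. So (A.17) holds in all cases.

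*Step 5: the case $\Lambda<0$.* We claim that $H-J\le\theta H_+$. We may assume $\theta<1$, so that $r<1/3$, and it suffices to show $\kappa/(1-\varepsilon)\ge\frac43rH_+$.

- If $z\le1$, use $H\le\frac34$ and $\kappa/(1-\varepsilon)\ge(m+P)/(p+P)\ge r$.
- If $z>1$, then $|\Lambda|>1$, and (A.11) gives $\kappa\ge m+\max(P,m)$. Hence $\kappa/(1-\varepsilon)\ge2m/(p+m)\ge\frac32r$, while $H\le1$.

Wherever $H>0$ we have $x<0$, and so $1-z_0\ge1$. Therefore (A.12) gives $I_2\le3\kappa AY/(4p)$. Also
$$I_1\le\frac\omega4\big(\delta^2-2\lambda|\delta|-\tfrac13\Delta^2\big).$$
As $\omega\le\kappa$ and $Y\ge m\delta^2$, (A.10) implies
$$\eta\delta^2>2\lambda|\delta|+\Delta^2/3,\qquad \eta:=1-5Ar. \tag{A.19}$$
In particular $\eta>0$, so $r<1/5$ and $\eta=1-5\theta/3$.

Put $n=-(1-\varepsilon)E_{F_0}W=d+P_--P_+\ge0$. We show that
$$(1-4r)n\le d. \tag{A.20}$$
On the whole line, $\rho$ is a mixture of indicators of intervals centered at $-\tau$. Consider one that contains $-1$, and let $[-1,v]$ be its intersection with $[-1,1]$. It contributes $1+v$ to $p$, and $(1+v^3)/3\ge(1+v)/4$ to $m$.

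If $\tau\ge1$, every interval that meets $[-1,1]$ is of this kind, which would force $r\ge1/4$. So $\tau<1$. Only intervals of this kind contribute to $P_--P_+=\int_{-1-2\tau}^{-1}\rho$, and each contributes $v-1+2\tau\le\tau(1+v)$. Hence $P_--P_+\le4\tau m$.

For fixed $h$, we have $dn/d\tau=p$, with $p$ nonincreasing in $\tau$ and $n=0$ at $\tau=0$. So $n\ge\tau p$. Thus $P_--P_+\le4rn$, which is (A.20).

By (A.8), (2.1) and (A.4),
$$m|\delta|\le\int w\,d\nu=n+o_--o_+\le n+L/2.$$
Put $\delta_1=L/(2m)$. Since $0<\eta\le1-4r$, (A.20) gives $\eta(|\delta|-\delta_1)\le\lambda$. Treating $|\delta|\ge\delta_1$ and $|\delta|<\delta_1$ separately, we get
$$\eta\delta^2\le2\lambda|\delta|+\eta\delta_1^2. \tag{A.21}$$
Finally, let $\Pi=(1-\theta)(1-\theta/3)$. Then
$$\tfrac43\Pi^2-\eta\ge\tfrac32\Pi-\tfrac{27}{64}-\eta=\tfrac5{64}-\tfrac13\theta+\tfrac12\theta^2>0.$$
By (A.6), $\Delta^2/3\ge\frac43\Pi^2\delta_1^2\ge\eta\delta_1^2$. So (A.21) contradicts (A.19).

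Every case leads to a contradiction, and therefore $V(T,F)\le V(T,F_\infty)$. □
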